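# Unavoidable Spurious Minima of Trajectory Surrogates for Bilevel Optimization without Strong Convexity: Lower Bounds and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods for Bi-Level Optimization (BLO) replace the Lower-Level (LL) solution by a finite trajectory and minimize the resulting surrogate. Liu, Liu, Zeng and Zhang proved that limits of stationary points of such surrogates are stationary for the BLO, provided that the surrogates are uniformly prox-regular. We ask whether a better LL module can remove this proviso. We consider all consistent schemes whose surrogate at $x$ depends on the LL objective $f$ only through $f(x,\cdot)$, and does so continuously. For each scheme we construct a scalar $C^\infty$ problem, with a strictly convex follower and value function $x+\mathrm{const}$, on which the local minimizers of the surrogates become dense along a subsequence. If the dependence is locally Lipschitz in the $C^{p-2}$ norm, $p\ge3$, every point is still a limit point of local minimizers on some $C^{p-1,1}$ problem with LL growth of order $p$. If it is locally Lipschitz in any $C^s$ norm, a quartic polynomial forces a spurious limit, and $C^\infty$ data with growth of order six force any prescribed closed nowhere dense set of limits. Conversely, for convex $C^p$ followers with growth of order $p$ and interior solutions, one explicit module confines spurious limits to a nowhere dense set in every dimension.

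## 1 Introduction

Hyperparameter optimization, meta learning and architecture search all lead to problems of the form
$$
\min_{x\in X}\ \varphi(x):=F(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in Y}f(x,y), \tag{1}
$$
where $F$ is the Upper-Level (UL) objective and $f$ is the LL objective. In this paper the follower is convex and has a unique solution, but need not be strongly convex.

The Augmented Iterative Trajectory (AIT) framework of Liu, Liu, Zeng and Zhang [1] runs an iterative module $y_{k+1}=\mathcal T_k(x,y_k)$ from a learned starting point $y_0=z$, called the Initialization Auxiliary (IA). It then minimizes
$$
\psi_K(x,z)=F(x,y_K(x,z))+g(z) \tag{2}
$$
over $X\times\mathcal Z$, where $g$ is a prior. Its variant with Pessimistic Trajectory Truncation (PTT) minimizes $\max_{1\le k\le K}F(x,y_k(x,z))$.

The analysis in [1] leaves the module unspecified. If the module has two abstract properties, the UL and LL properties with IA, then limits of global minimizers of (2) solve (1). For stationary points, which are what one computes, [1, Thm. 4.2] also assumes that the $\psi_K$ are *uniformly prox-regular*, and [1, Thm. 4.7] assumes the same for PTT. This hypothesis concerns the whole sequence of surrogates, and it is not verified there for any module. Since the module is ours to design, the following question arises.

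> Is there a module for which the stationarity theorem holds without uniform prox-regularity? If not, how small can the set of exceptions be made?

The basic obstruction can be seen in the two followers
$$
(y-x)^4\qquad\text{and}\qquad (y-x)^4+4(x-a)^3y .
$$
The first has solution $y^*=x$ and the second has solution $y^*=a$, yet they agree to second order in $x$ at $x=a$. A Lipschitz module that follows the first solution must therefore, for some $a$, report that the second one moves. We turn this false motion into local minima and determine how many of them can be forced.

### 1.1 Contributions

Call $\bar x$ a *spurious limit* if it is a limit point, as $K\to\infty$, of local minimizers of the surrogates, but is not stationary for (1). The follower has *growth of order $p$* if for every $x$ there is $c_x>0$ with
$$
f(x,y)-f(x,y^*(x))\ge c_x\|y-y^*(x)\|^p\qquad(y\in Y).
$$

Our lower bounds concern the *schemes* of Section 3: consistent surrogates that depend on $f$ only through $f(x,\cdot)$, and do so continuously. A scheme has *order $s$* if the dependence is locally Lipschitz in $C^s$. All the modules in [1] have order 1.

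Each example below has scalar variables, a strictly convex follower with a constant solution, and $\varphi(x)=x+\mathrm{const}$ on $X=[0,1]$. It depends on the scheme but not on $K$.

- For every scheme there is a $C^\infty$ problem on which every point of $(0,1]$ is a spurious limit (Theorem 4.1).
- For every $p\ge3$ and every scheme of order at most $p-2$, the same happens on a $C^{p-1,1}$ problem with growth of order $p$ (Theorem 4.6).
- Every scheme of finite order has a spurious limit on some quartic polynomial (Theorem 4.3). On $C^\infty$ problems with growth of order six, its spurious limits can be made to cover any given closed nowhere dense subset of $(0,1]$ (Theorem 4.4).
- The last two results are sharp. For convex $C^p$ followers with growth of order $p$ and interior solutions, the Gibbs mean is a module for which the stationarity theorem holds on an open dense set, in every dimension (Theorem 4.7).

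## 2 A Brief Review of Existing Works

For a smooth, strongly convex, unconstrained follower, the derivatives of unrolled gradient descent converge [3], [4], so spurious limits do not occur. Beyond that case, the conference version [2] of [1] treats local minimizers whose radius of minimality is independent of $K$. Wu et al. [5] treat uniformly convex followers under differentiability assumptions with respect to a power of $y$. Schechtman [6] proves gradient consistency on an open dense set when the whole approximating family is definable in an o-minimal structure. That is the closest result to Theorem 4.7, and it already gives the polynomial upper bound in Table 1 for definable families of surrogates.

Several counterexamples concern one method at a time. They cover truncated back-propagation [7, Thm. 3.5], a penalty iteration [8, Thm. 4.1], and the gap penalty [9]. Bolte et al. [10] show that, with an unconstrained learned initialization, the stationary points of unrolled gradient descent correspond to those of $F$ alone. None of these examples excludes a better method.

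The closest lower bound for a class of methods is due to Chen, Xu and Zhang [11]. Given an iteration budget, they construct a strictly convex follower, of dimension proportional to the budget, on which zero-respecting algorithms do not move. Bolte et al. [12] show that smooth data can make $\varphi$ itself pathological. In our examples the dimension is one, the budget tends to infinity, $\varphi$ is affine, and the scheme may inspect all of $f(x,\cdot)$. We know of no earlier obstruction of this kind.

**Table 1.** Spurious limits in the scalar setting of Section 3, for followers with unique interior solutions.

| Data | Growth order | Schemes covered | Can be forced | Gibbs mean guarantees |
|---|---|---|---|---|
| polynomial | automatic | finite order | one point | finitely many |
| $C^r$, $p\le r\le\infty$ | $p\ge6$ | finite order | any closed nowhere dense set | nowhere dense |
| $C^{p-1,1}$ | $p\ge3$ | order $\le p-2$ | all of $(0,1]$ | nothing |
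| $C^\infty$ | none | all | all of $(0,1]$ | nothing |

Our constructions use the classical Baire argument and condensation of singularities. The Gibbs mean goes back to Pincus [13], and Gibbs relaxations of the follower appear in [14]. The weighted normal form in the proof of Theorem 4.7 is due to Schulz [15]. We prove the version we need, with parameters and finite smoothness.

## 3 Trajectory Schemes

For the lower bounds we fix
$$
X=[0,1],\qquad Y=[-2,2],\qquad F(x,y)=x+G(y),\qquad G(y)=(y-3)^2 .
$$
Note that $G'\le-2$ on $Y$. Let $B\supset Y$ be a compact interval containing the points at which the method evaluates the follower. For $0\le s\le\infty$, let $\mathcal H^s$ be the set of $h\in C^2(B)\cap C^s(B)$ with $0\le h''\le1$, equipped with the $C^s$ topology. We write $\|\cdot\|_s$ for the $C^s(B)$ norm.

**Definition 3.1.** A *scheme* consists of a compact set $\mathcal Z$ and continuous functions $\Psi_K:X\times\mathcal Z\times\mathcal H^\infty\to\mathbb R$ with the following property.

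1. **Consistency.** If $h$ has a unique minimizer $y_h$ and $y_h\in(-2,2)$, then for every $x$,
$$
v_K(x,h):=\min_{z\in\mathcal Z}\Psi_K(x,z,h)\longrightarrow F(x,y_h).
$$

The scheme has *order* $s<\infty$ if it is defined, continuous and consistent on $\mathcal H^s$ and also satisfies:

2. **Stability.** Each $\Psi_K$ is locally Lipschitz in $h$ for $\|\cdot\|_s$, uniformly in $(x,z)$.

No rate is assumed, and the Lipschitz constants may grow arbitrarily with $K$.

An *instance* is a function $f$ whose slices $f(x,\cdot)$ form a continuous curve in the domain of the scheme. Put $v_K^f(x)=v_K(x,f(x,\cdot))$. Let $\mathcal L_K(f)$ be the set of local minimizers of $v_K^f$ in $(0,1)$, and let
$$
\mathcal L(f)=\bigcap_{K_0}\overline{\bigcup_{K\ge K_0}\mathcal L_K(f)} .
$$
If $x\in\mathcal L_K(f)$ and $z$ attains the inner minimum, then $(x,z)$ is a local minimizer of the full surrogate. In particular, it is stationary in the sense of [1] whenever the surrogate is locally Lipschitz.

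An instance is *pinned at* $a\in(-2,2)$ if all its slices are strictly convex with minimizer $a$. Then $\varphi(x)=x+G(a)$, so every point of $\mathcal L(f)\setminus\{0\}$ is a spurious limit.

A *$K$-well* of $f$ is a triple $0<x_1<x_2<x_3<1$ with
$$
v_K^f(x_2)<\min\{v_K^f(x_1),v_K^f(x_3)\}.
$$
It forces a point of $\mathcal L_K(f)$ in $(x_1,x_3)$, and it survives small perturbations of the three slices involved.

We shall build instances in infinitely many steps, each of which can be made arbitrarily small. After step $n$, the wells created so far survive all perturbations smaller than some $\varepsilon_n$ in some $C^k$ norm, with $k=s$ for a scheme of order $s$. We always require the later steps to sum to less than $\varepsilon_n$ in this norm. The limit then retains every well.

## 4 Theoretical Analysis

We first treat arbitrary schemes. We then use stability to obtain examples with growth conditions, and finally prove the matching upper bound.

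### 4.1 Lower Bound for Continuous Schemes

**Theorem 4.1.** *For every scheme there are a pinned instance $f\in C^\infty(X\times B)$ and a sequence $K_n\to\infty$ such that every point of $X$ is within $2/(n+1)$ of $\mathcal L_{K_n}(f)$. In particular, $\mathcal L(f)=X$.*

*Proof.* Fix $\vartheta\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and has $\vartheta''>0$ on $(0,\infty)$. For $J=[\alpha,\beta]$, possibly a single point, put
$$
q_J(y)=\vartheta(y-\beta)+\vartheta(\alpha-y).
$$
Starting from $f_0=0$ and $J_0=[-1,1]$, we construct
$$
f_n(x,y)=f_{n-1}(x,y)+\omega_n(x)q_{J_n}(y),
$$
where $\omega_n>0$ is smooth and $J_n\subset J_{n-1}$ is a nondegenerate compact interval of length at most $1/n$. Thus $f_{n-1}$ vanishes on $X\times J_{n-1}$.

At step $n$, pick distinct points $a_0,\dots,a_n$ in the interior of $J_{n-1}$. Choose $0<\ell<1/(2n+2)$ such that the numbers $G(a_i)$ are more than $4\ell$ apart. Put $x_j=j/(n+1)$ for $1\le j\le n$. For an arbitrarily small $\epsilon>0$, define
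$$
f^{(i)}=f_{n-1}+\epsilon\sin^2((n+1)\pi x)\,q_{\{a_i\}}(y).
$$
At the points $x_j-\ell$, $x_j+\ell$ and $x_j+2\ell$, the slice of $f^{(i)}$ has the unique minimizer $a_i$. By consistency there is $K=K_n\ge n$ such that
$$
|v_K^{f^{(i)}}(x)-x-G(a_i)|<\ell/2
$$
at all these points and for all $i$.

On the other hand, $r_j:=v_K^{f^{(i)}}(x_j)-x_j$ does not depend on $i$. Each of the $n$ numbers $r_j$ is within $2\ell$ of at most one $G(a_i)$. Hence some $i$ satisfies $|r_j-G(a_i)|>2\ell$ for all $j$. For this $i$:

- if $r_j<G(a_i)-2\ell$, then $(x_j-\ell,\,x_j,\,x_j+\ell)$ is a $K$-well of $f^{(i)}$;
- if $r_j>G(a_i)+2\ell$, then $(x_j,\,x_j+\ell,\,x_j+2\ell)$ is one.

Take $\omega_n=\epsilon\sin^2((n+1)\pi x)+\epsilon'$ and an interval $J_n$ around $a_i$, with $\epsilon'>0$ and $|J_n|$ so small that these $n$ wells survive.

If the steps are small enough, $f_n$ converges in $C^\infty$ to an instance $f$ that retains all the wells. Let $\{a\}=\bigcap_nJ_n$. Then $f_y(x,a)=0$ and $f_{yy}>0$ for $y\ne a$, so $f$ is pinned at $a$. ∎

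### 4.2 Lower Bounds for Schemes of Finite Order

The next lemma says that an instance acquires a well if it is nearly tangent, at a suitable point, to a family whose minimizer moves.

**Lemma 4.2.** *Let the scheme have order $s$, and let $0<t_0<t_1<x^+<1$. Let $h_t$ and $h_t^+$, $t\in[t_0,t_1]$, be continuous curves in $\mathcal H^s$ with a common unique minimizer $\nu(t)\in(-2,2)$, where $\nu\in C^1$ and $\nu'\ge1$.*

*For every $K_0$ there are $K\ge K_0$, $\tau\in[t_0,t_1)$ and $\epsilon>0$ with the following property. If an instance satisfies*
$$
f(\tau,\cdot)=h_\tau,\qquad f(x^+,\cdot)=h^+_\tau,\qquad \|f(x,\cdot)-h_x\|_s\le\epsilon(x-\tau) \tag{3}
$$
*for all $x>\tau$ close to $\tau$, then it has a $K$-well in $[\tau,x^+]$.*

*Proof.* The continuous functions $\beta_K(t)=v_K(t,h_t)$ converge pointwise to $t+G(\nu(t))$, whose derivative is at most $-1$. Moreover,
$$
v_K(x^+,h_t^+)-\beta_K(t)\to x^+-t>0.
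$$
Hence the closed sets
$$
\{t:\ v_K(x^+,h_t^+)\ge\beta_K(t)\ \text{ for all }K\ge n\},\qquad n\ge K_0,
$$
cover $[t_0,t_1]$. By Baire's theorem, the set with some index $n$ contains an interval $[t',t'']$ with $t'<t''$.

Choose $K\ge n$ with $\beta_K(t'')+t''/2<\beta_K(t')+t'/2$. Let $\tau$ maximize $\beta_K(t)+t/2$ on $[t',t'']$. Then $\tau<t''$ and
$$
\beta_K(x)\le\beta_K(\tau)-(x-\tau)/2\qquad(\tau\le x\le t'').
$$
Let $\Lambda>0$ be a Lipschitz constant of $v_K(x,\cdot)$ near $h_\tau$, valid for all $x$, and put $\epsilon=1/(4\Lambda)$. For $x>\tau$ close to $\tau$, (3) gives
$$
v_K^f(x)\le\beta_K(x)+\frac{x-\tau}{4}<\beta_K(\tau)=v_K^f(\tau)\le v_K^f(x^+).
$$
So $(\tau,x,x^+)$ is a $K$-well. ∎

In the constructions below, $\lambda>0$ is a small constant, independent of the scheme, which ensures that $f_{yy}\le1$ on $X\times B$.

**Theorem 4.3.** *The quartic polynomial*
$$
f_a(x,y)=\lambda\big[(y-x)^4+4(x-a)^3y\big]
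$$
*is pinned at $a\in(0,1)$. For every scheme of finite order, $a\in\mathcal L(f_a)$ for all $a$ in a dense $G_\delta$ subset of $(0,1)$.*

*Proof.* The derivative $4\lambda[(y-x)^3+(x-a)^3]$ is strictly increasing in $y$ and vanishes at $y=a$.

Let $O_n$ be the set of $a$ for which $f_a$ has a $K$-well in $(a-1/n,a+1/n)$ for some $K\ge n$. This set is open. Inside any subinterval of $(0,1)$, choose $t_0<t_1<x^+<t_0+1/n$. Apply Lemma 4.2 with $K_0=n$ and
$$
h_t=f_t(t,\cdot),\qquad h_t^+=f_t(x^+,\cdot),\qquad \nu(t)=t.
$$
Since $f_\tau(x,y)-h_x(y)=4\lambda(x-\tau)^3y$, the instance $f_\tau$ satisfies (3). Thus $\tau\in O_n$, and $O_n$ is dense. Every $a\in\bigcap_nO_n$ lies in $\mathcal L(f_a)$. ∎

To force many spurious limits with smooth data, we need a degenerate minimizer that moves quickly while the coefficients barely change. A square root provides this.

**Theorem 4.4.** *For every scheme of finite order and every closed nowhere dense $E\subset X$, there is an instance $f\in C^\infty(X\times B)$, pinned at some $a$, with $E\subset\mathcal L(f)$. It is a polynomial of degree six in $y$, and $f(x,y)-f(x,a)\ge c_0(y-a)^6$ for a constant $c_0>0$.*

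*Proof.* For $c,w,a\in[-1,1]$, define $Q=Q_{c,w,a}$ by
$$
Q''(y)=\lambda\big((y-c)^2-w\big)^2,\qquad Q(a)=Q'(a)=0 .
$$
This polynomial is strictly convex. Taylor's formula gives
$$
Q(a+u)=\lambda u^2\int_0^1(1-r)\,\pi(r)^2\,dr,
$$
where $\pi$ is a quadratic with leading coefficient $u^2$. All norms on quadratics are equivalent, so $Q(a+u)\ge c_0u^6$.

We may assume $E\ne\emptyset$. Take a sequence in $E$ that visits each point of a countable dense subset of $E$ infinitely often. Since $E$ is closed and nowhere dense, we can successively choose disjoint nondegenerate compact intervals $I_n\subset(0,1)\setminus E$, with $I_n$ contained in the $1/n$-neighborhood of the $n$-th term. It suffices to create a $K$-well with $K\ge n$ in every $I_n$. Let $0\le\zeta_n\le1$ be smooth, supported in $I_n$, and equal to 1 near a point $x_n$.

We construct nested nondegenerate compact intervals $A_n\subset(-1,1)$ with
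$$
|A_{n-1}|\,\|\zeta_n\|_{C^n}\le2^{-n}.
$$
Given $A_{n-1}$, let $c_n$ be its midpoint. Put
$$
w_n(x)=2\delta(x-x_n),\qquad \nu(t)=c_n+\sqrt{w_n(t)}.
$$
Here $\delta\in(0,1/2)$ is so small that $\zeta_n=1$ on $[x_n,x_n+\delta]$, that $c_n+\delta\in\operatorname{int}A_{n-1}$, and that $\|\zeta_nw_n\|_{C^n}\le2^{-n}$.

On $[x_n+\delta/4,x_n+\delta/2]$ we have $\nu'\ge1$ and $c_n<\nu\le c_n+\delta$. Apply Lemma 4.2 on this interval, with $x^+=x_n+\delta$, $K_0=n$ and
$$
h_t=Q_{c_n,w_n(t),\nu(t)},\qquad h_t^+=Q_{c_n,w_n(x^+),\nu(t)}.
$$
The polynomial $h_x$ vanishes to fourth order at $\nu(x)$. Therefore the affine function
$$
Q_{c_n,w_n(x),\nu(\tau)}(y)-h_x(y)=-h_x(\nu(\tau))-h_x'(\nu(\tau))\,(y-\nu(\tau))
$$
has norm $O(|x-\tau|^3)$. By the lemma, the instance $x\mapsto Q_{c_n,w_n(x),a}$ has a well in $[x_n,x_n+\delta]$ when $a=\nu(\tau)$. The well persists for all $a$ in a sufficiently short interval $A_n\subset A_{n-1}$ around $\nu(\tau)$. This completes the step.

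Finally, take $a\in\bigcap_nA_n$ and put
$$
c(x)=a+\sum_n(c_n-a)\zeta_n(x),\qquad w(x)=\sum_n\zeta_n(x)w_n(x).
$$
Both series converge in $C^\infty$, and both functions take values in $[-1,1]$. The instance $f(x,\cdot)=Q_{c(x),w(x),a}$ has all the required wells. ∎

The set $E$ may have Lebesgue measure arbitrarily close to 1.

To reach all of $X$ under a growth condition, we use a modification that can be repeated inside its own core. Fix an integer $p\ge3$ and $\lambda>0$ with $\lambda p^2|y|^{p-2}\le1$ on $B$. Call $f$ *normal with center* $a\in(-1,1)$ if:

- $f=\lambda|y-a|^p$ on some strip around the line $y=a$;
- off that line, $f$ is $C^\infty$ and $0<f_{yy}\le1$.

**Lemma 4.5.** *Let the scheme have order $p-2$, let $f$ be normal with center $a$, let $I\subset(0,1)$ be an open interval, and let $K_0\ge1$. For every sufficiently small $\delta>0$ there is a normal $\tilde f$, with center $\tilde a$ satisfying $|\tilde a-a|\le\delta/8$, such that:*

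1. *$\tilde f=f$ for $|y-a|\ge\delta$;*
2. *for $|y-a|\le\delta$, $y\ne\tilde a$ and $|\gamma|\le p$,*
$$
\tilde f_{yy}\ge\lambda|y-\tilde a|^{p-2},\qquad|\partial^\gamma\tilde f|\le C_p|y-\tilde a|^{p-|\gamma|},
$$
*where $C_p$ depends only on $p$;*
3. *$\tilde f$ has a $K$-well in $I$ for some $K\ge K_0$.*

*Proof.* Let $b(u)=|u|^p$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and 0 outside $(-1,1)$. Write $\chi_\delta=\chi((y-a)/\delta)$. We take $\delta\le1/2$ so small that $[a-\delta,a+\delta]\subset(-1,1)$ and $f=\lambda b(y-a)$ on the strip $|y-a|\le\delta$. Below, $C$ depends only on $p$, and $\kappa\in(0,1/8]$ is still to be fixed.

*Step 1: a family of normal functions.* For $|t|\le\kappa\delta$, put $u=y-a-t$ and
$$
f^{t,\theta}=f+\lambda\chi_\delta\,[\,b(u-\theta)-b(u+t)\,].
$$
Here either $\theta=0$, or
$$
\theta(x,y)=\xi\,\chi\Big(\frac{\xi}{\kappa u}\Big)\Big(1-\chi\Big(\frac u\eta\Big)\Big),\qquad \xi=x-\tau, \tag{4}
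$$
with parameters $\tau\in X$ and $0<\eta<\delta/4$.

The function (4) vanishes near $u=0$, is smooth, and satisfies $|\theta|\le\kappa|u|$. The product of its first two factors is $\kappa u\,\sigma(\xi/(\kappa u))$, where $\sigma(r)=r\chi(r)$ has compact support. Hence
$$
|\partial_x^i\partial_y^j\theta|\le C\kappa^{1-i}|u|^{1-i-j}\qquad(i+j\le p).
$$

On the strip, $f^{t,\theta}=\lambda(b(u)+R)$ with
$$
R=\chi_\delta[b(u-\theta)-b(u)]+(1-\chi_\delta)[b(u+t)-b(u)].
$$
There $|u|\le2\delta$, so $|\partial_y^j\chi_\delta|\le C|u|^{-j}$. On the support of $1-\chi_\delta$ we have $|u|\ge3\delta/8$, and so $|t|\le3\kappa|u|$.

In each bracket the two arguments of $b$ therefore have the same sign. Expanding the $p$-th powers, every term contains a factor $\theta$ or $t$. Leibniz's rule gives
$$
|\partial_x^i\partial_y^jR|\le C\kappa^{1-i}|u|^{p-i-j}\qquad(i+j\le p).
$$
Fix $\kappa=\kappa(p)$ so small that $|R_{yy}|\le|u|^{p-2}$. On the strip we obtain
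$$
\lambda|u|^{p-2}\le f^{t,\theta}_{yy}\le\lambda p^2|u|^{p-2}\le1 .
$$
Also $R=0$ near $u=0$. Thus every $f^{t,\theta}$ is normal with center $a+t$ and satisfies items 1 and 2.

*Step 2: choice of parameters.* Take $[x_0,x_0+\delta]\subset I$. Apply Lemma 4.2 on $[x_0,x_0+\kappa\delta]$, with $x^+=x_0+\delta$ and
$$
h_x=f^{x-x_0,0}(x,\cdot),\qquad h^+_x=f^{x-x_0,0}(x^+,\cdot),\qquad \nu(x)=a+x-x_0 .
$$
This gives $K$, $\tau$ and $\epsilon$. Put $t=\tau-x_0$ and $\tilde f=f^{t,\theta}$, with $\theta$ as in (4).

At $x=\tau$ we have $\theta=0$. At $x=x^+$ we have $\xi\ge7\delta/8\ge\kappa|u|$ on the strip, so again $\theta=0$ there. These are the first two conditions in (3).

For $0<\xi\le\kappa\eta/4$, formula (4) reduces to $\theta=\xi(1-\chi(u/\eta))$. For $x$ close to $\tau$ we then have
$$
\tilde f(x,y)-h_x(y)=\lambda\,\xi\,\chi(u/\eta)\int_0^1b'\big(u-\xi+r\xi\chi(u/\eta)\big)\,dr .
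$$
This function is supported in $|u|\le\eta$. There the argument of $b'$ is at most $2\eta$ in absolute value, and its $j$-th derivative is at most $C\eta^{1-j}$. So for $j\le p-2$, the $j$-th derivative of $\tilde f(x,\cdot)-h_x$ is at most $C\xi\eta^{p-1-j}$. Consequently
$$
\|\tilde f(x,\cdot)-h_x\|_{p-2}\le C\eta\,(x-\tau).
$$
Choosing $\eta\le\epsilon/C$ gives the last condition in (3), and hence item 3. ∎

**Theorem 4.6.** *Let $p\ge3$ be an integer. For every scheme of order at most $p-2$ there is an instance $f\in C^{p-1,1}(X\times B)$, pinned at some $a$, such that*
$$
f_{yy}(x,y)\ge\lambda2^{2-p}|y-a|^{p-2}\qquad\text{and}\qquad\mathcal L(f)=X .
$$
*In particular, the follower has growth of order $p$ with a constant independent of $x$.*

*Proof.* The scheme also has order $p-2$. Enumerate the open intervals $I_n\subset(0,1)$ with rational endpoints. Start from $f_0=\lambda|y|^p$ and $a_0=0$. Obtain $f_n$, with center $a_n$, by applying Lemma 4.5 to $f_{n-1}$, $I_n$ and $K_0=n$.

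Choose $\delta_n\to0$ so that the intervals $J_n=[a_{n-1}-\delta_n,a_{n-1}+\delta_n]$ are nested, and put $J_0=B$. Items 1 and 2 give
$$
\|f_n-f_{n-1}\|_{C^{p-1}}\le C\delta_n.
$$
If $\delta_n$ decreases fast enough, $f_n$ converges in $C^{p-1}$ to an instance $f$ that retains every well. Hence $\mathcal L(f)=X$.

By items 1 and 2, the $p$-th derivatives of $f_n$ are bounded off one line by a constant independent of $n$. The $(p-1)$-th derivatives are thus uniformly Lipschitz, and $f\in C^{p-1,1}$.

Let $\{a\}=\bigcap_nJ_n$. Then $f_y(x,a)=\lim_n\partial_yf_n(x,a_n)=0$. If $y\in J_n\setminus J_{n+1}$, then $f=f_n$ near $X\times\{y\}$, and
$$
|y-a|\le|y-a_n|+\delta_{n+1}\le2|y-a_n|.
$$
The bound $\partial_y^2f_n\ge\lambda|y-a_n|^{p-2}$ on $J_n$ now gives the stated inequality. ∎

### 4.3 A Matching Upper Bound

We now allow arbitrary dimensions and a general UL objective.

**Assumption 4.1.** In this subsection the data satisfy the following conditions, for some integer $p\ge2$.

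1. $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are compact and convex, with nonempty interiors.
2. On $X\times Y$, $F$ is $C^1$, and $f$ is $C^p$ and convex in $y$.
3. The follower has growth of order $p$, and $y^*(x)\in\operatorname{int}Y$ for all $x$.

Write $f^*(x)=f(x,y^*(x))$. Consider the module that ignores its previous iterate and returns the Gibbs mean
$$
y_K(x)=\frac{\int_Yy\,e^{-Kf(x,y)}\,dy}{\int_Ye^{-Kf(x,y)}\,dy}. \tag{5}
$$
We use it to show sharpness and make no claim about its cost.

This module has the UL and LL properties with IA of [1]. Indeed, let $M\ge\max(f-f^*)$ and $0<\epsilon<M$. By convexity, the set $\{f\le f^*+\epsilon\}$ occupies at least a fraction $(\epsilon/M)^m$ of $Y$. Jensen's inequality then gives, uniformly in $x$,
$$
f(x,y_K(x))-f^*(x)\le2\epsilon+M(M/\epsilon)^me^{-K\epsilon}.
$$
Uniqueness of the minimizer yields $y_K(x)\to y^*(x)$.

A perturbation of size $\epsilon$ in the supremum norm changes the Gibbs density by a factor between $e^{-2K\epsilon}$ and $e^{2K\epsilon}$. So in the setting of Section 3, (5) defines a scheme of order 0.

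**Theorem 4.7.** *Under Assumption 4.1 there is an open set $U\subset\operatorname{int}X$, dense in $X$, on which $y^*$ is $C^1$ and $y_K\to y^*$ locally in $C^1$.*

*Consequently, let $(x_K,z_K)$ be $\epsilon_K$-stationary for (2) with the module (5), where $\epsilon_K\to0$. Then every limit point $\bar x\in U$ of $(x_K)$ satisfies $\nabla\varphi(\bar x)=0$.*

*Proof. Step 1: the set $U$.* The map $y^*$ is continuous by uniqueness and compactness. For $1\le j\le p$, put
$$
V_j(x)=\{v:\ f(x,y^*(x)+tv)-f^*(x)=o(|t|^j)\ \text{ as }t\to0\}.
$$
By convexity these sets are subspaces, and $\mathbb R^m=V_1\supset\dots\supset V_p=\{0\}$.

A vector $v$ lies in $V_j(x)$ exactly when $D_y^if(x,y^*(x))[v]^i=0$ for $1\le i\le j$. Hence $V_j$ has a closed graph, and $\dim V_j$ is upper semicontinuous. Let $U$ be the set of interior points near which all these dimensions are constant. It is open and dense, and each $V_j$ is continuous on $U$.

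Fix $x_0\in U$ and put $E_j=V_{j-1}(x_0)\cap V_j(x_0)^\perp$. Use an orthonormal basis $(e_i)$ adapted to $\mathbb R^m=\bigoplus_{j=2}^pE_j$, and set $p_i=j$ when $e_i\in E_j$. Give the monomial $w^\gamma$ the *weight* $\sum_i\gamma_i/p_i$, and put
$$
\rho(w)=\sum_i|w_i|^{p_i}.
$$
Near 0 we have $\|w\|^p\le C\rho(w)$. Monomials of weight less than 1 have degree at most $p-1$.

Let $\mathcal N$ be the space of matrices with $N_{ik}=0$ unless $p_i<p_k$. These matrices are nilpotent. For $x$ near $x_0$, the subspace $V_{p_k-1}(x)$ is a graph over $V_{p_k-1}(x_0)$. So there is a continuous $N(x)\in\mathcal N$ with $N(x_0)=0$ and $(I+N(x))e_k\in V_{p_k-1}(x)$ for all $k$. Define
$$
h(x,w)=f\big(x,y^*(x)+(I+N(x))w\big)-f^*(x).
$$

*Step 2: normal form.* We have $h(x,te_k)=O(|t|^{p_k})$, so convexity gives $0\le h(x,w)=O(\rho(w))$. Substitute $w_i\mapsto\epsilon^{1/p_i}w_i$ in the Taylor expansion of order $p$ and let $\epsilon\to0$. All Taylor coefficients of weight less than 1 must vanish. Hence, uniformly for $x$ near $x_0$,
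$$
h(x,w)=P_x(w)+o(\rho(w)),
$$
where $P_x$ is the part of weight 1 and depends continuously on $x$.

The polynomial $P=P_{x_0}$ is nonnegative and convex, being a limit of rescalings of $h(x_0,\cdot)$. Its zero set is convex, and a polynomial that vanishes on a convex set vanishes on its affine hull. The zero set is therefore a subspace. It is invariant under the dilations above, so it is the direct sum of its intersections with the $E_j$.

For $0\ne v\in E_j$ we have $h(x_0,tv)=P(v)t^j+o(|t|^j)$ and $v\notin V_j(x_0)$, so $P(v)\ne0$. Thus $P$ vanishes only at 0, and $P\ge c\rho$ by homogeneity. For $x$ near $x_0$ and $w$ in a fixed small ball, it follows that
$$
c\,\rho(w)\le h(x,w)\le C\rho(w). \tag{6}
$$

*Step 3: $y^*$ and $N$ are $C^1$.* Let $\Theta(x,y,N)$ list the Taylor coefficients of $w\mapsto f(x,y+(I+N)w)$ at 0 whose weight lies in $(0,1)$. This map is $C^1$, and $\Theta(x,y^*(x),N(x))=0$. We claim that its derivative in $(y,N)\in\mathbb R^m\times\mathcal N$ is injective at $(x_0,y^*(x_0),0)$.

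Suppose that $(\dot y,\dot N)\ne0$ lies in the kernel. Let $T$ be the Taylor polynomial of degree $p$ of $h(x_0,\cdot)$. Then $\nabla T(w)\cdot(\dot y+\dot Nw)$ has no term of weight in $(0,1)$.

The field $\partial_i$ lowers weights by $1/p_i$. For $p_i<p_k$, the field $w_k\partial_i$ lowers them by $1/p_i-1/p_k$. Let $W\ne0$ be the part of $\dot y+\dot Nw$ that lowers weights by the largest amount $\sigma\in(0,1/2]$. Comparing terms of weight $1-\sigma$ gives $\nabla P\cdot W=0$.

The field $W$ is affine with nilpotent linear part, so its orbits are polynomial curves. They lie in the compact level sets of $P$ and are therefore constant. Thus $W=0$, a contradiction.

The implicit function theorem now applies to a square subsystem of $\Theta=0$. Since $(y^*,N)$ is a continuous solution, it is $C^1$ near $x_0$.

By the chain rule, $\nabla_xh$ has jointly continuous $w$-derivatives up to order $p-1$. Its Taylor coefficients are the $x$-gradients of those of $h$, so those of weight less than 1 vanish. Hence, uniformly near $x_0$,
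$$
\|\nabla_xh(x,w)\|\le C\rho(w)+o(\|w\|^{p-1})\le\omega(\|w\|)\,\rho(w)^{1-1/p}, \tag{7}
$$
where $\omega$ is bounded and $\omega(r)\to0$ as $r\to0$.

*Step 4: the integrals.* We have $y_K-y^*=M_1/M_0$, where
$$
M_0=\int_Ye^{-K(f-f^*)}dy,\qquad M_1=\int_Y(y-y^*)\,e^{-K(f-f^*)}dy .
$$
Put $w=(I+N(x))^{-1}(y-y^*(x))$. Insert a smooth cutoff $0\le\zeta(w)\le1$ that equals 1 near 0 and is supported where (6) and (7) hold.

On the support of $1-\zeta$ we have $f-f^*\ge c$. The corresponding parts of the integrals, and their $x$-gradients, are therefore $O(Ke^{-cK})$. Since $\det(I+N)=1$, the remaining parts are
$$
\int\zeta\,e^{-Kh}\,dw\qquad\text{and}\qquad(I+N)\int\zeta\,w\,e^{-Kh}\,dw .
$$

Let $D=\sum_i1/p_i$ and substitute $w_i=K^{-1/p_i}u_i$. From (6), (7), the bound $\|w\|\le C\rho^{1/p}$ and dominated convergence, we obtain
$$
M_0\ge cK^{-D},\qquad \|M_1\|=O(K^{-D-1/p}),
$$
$$
\|\nabla M_0\|=o(K^{-D+1/p}),\qquad\|\nabla M_1\|=o(K^{-D}),
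$$
uniformly near $x_0$. By the quotient rule, $M_1/M_0\to0$ in $C^1$ there.

Finally, $\psi_K(x,z)=F(x,y_K(x))+g(z)$ is separable. At an interior $x_K$, approximate stationarity thus bounds the gradient of $x\mapsto F(x,y_K(x))$ by $\epsilon_K$. Passing to the limit proves the last assertion. ∎

For $p=2$ the proof gives $U=\operatorname{int}X$. For polynomial $f$ in the scalar setting, $U$ is semialgebraic and dense, so $X\setminus U$ is finite. This matches Theorem 4.3.

Together, the lower and upper bounds give a classification.

**Corollary 4.8.** *In the setting of Section 3, let $6\le p\le r\le\infty$ with $p$ an integer. Consider $C^r$ instances with interior solutions and growth of order $p$. For a compact set $E\subset(0,1]$, the following are equivalent.*

1. *Every scheme of finite order has such an instance on which all points of $E$ are spurious limits.*
2. *$E$ is nowhere dense.*

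*Proof.* Growth of order six implies growth of order $p$ on $Y$, so Theorem 4.4 shows that 2 implies 1. For the scheme (5), Theorem 4.7 places all spurious limits in the nowhere dense set $X\setminus U$. So 1 implies 2. ∎

## 5 Applications

**The AIT surrogates.** We verify that the concrete methods of [1] fall under Definition 3.1.

**Proposition 5.1.** *Let $B=[-6,6]$, and use the step sizes of [1] for $L_f=1$. The following are schemes of order 1:*

1. *the surrogate (2), minus $\min_{\mathcal Z}g$, with the projected gradient, descent aggregation or Nesterov module, for any compact $\mathcal Z\subset Y$ and any continuous $g$;*
2. *the PTT surrogate with $\mathcal Z=Y$ and the projected or accelerated gradient module;*
3. *the value-function penalty $F(x,z)+K(h(z)-\min_Yh)$ with $\mathcal Z=Y$.*

*Proof.* Each module performs finitely many affine operations, projections, and evaluations of $G'$ and $h'$ at points of $B$. Since $h'$ is 1-Lipschitz, induction shows that each iterate is Lipschitz in $(z,h)$ for $\|\cdot\|_1$. This gives continuity and stability in items 1 and 2. In item 3 they are immediate.

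For consistency, fix $h$ and extend it quadratically beyond $B$. In item 1, the LL property with IA [1, Thms. 4.3–4.5] states that $h(y_K)\to\min h$ uniformly in $z$. Hence $y_K\to y_h$ uniformly in $z$.

In item 2, the choice $z=y_h$ gives $v_K\le F(x,y_h)$. By [1, Thms. 4.8 and 4.9], the smallest projected gradient residual along the trajectory tends to zero uniformly in $z$. So some iterate is within $o(1)$ of $y_h$. If that iterate is $y_0$, the same holds for $y_1$ by continuity. Thus $v_K\ge F(x,y_h)-o(1)$.

In item 3, again $v_K\le F(x,y_h)$. Every minimizing $z$ satisfies $h(z)-\min_Yh=O(1/K)$, and so tends to $y_h$. ∎

Taking $p=3$ in Theorem 4.6, each of these methods has every point of $(0,1]$ as a spurious limit on some problem with a Lipschitz Hessian and cubic growth.

**The standing assumptions of [1].** These require the follower to be defined on all of $\mathbb R$. To meet them, carry out our constructions on an interval slightly larger than $B$. Keep $f$ unchanged on $B$, and outside $B$ interpolate $f_{yy}$ smoothly to the constant 1. The resulting problem satisfies [1, Assumption 4.1] and has the same surrogates. Thus uniform prox-regularity cannot be dropped from [1, Thm. 4.2] for any module that defines a scheme with locally Lipschitz surrogates.

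**The change of module in Theorem 4.7.** Projected gradient with IA and a prior does not satisfy the conclusion of that theorem. Take $f=\lambda(y-x)^4$, $F=G(y)$, $g=-G$ and $\mathcal Z=Y$. At $z=x$ we have $\partial_xy_K=0$ and $\partial_zy_K=1$. So every point $(x,x)$ is stationary for every $\psi_K$, although $\varphi'=G'$ never vanishes on $X$.

## 6 Conclusion

No continuous scheme that sees only the current LL objective makes the stationarity theorem of AIT unconditional. For convex followers with interior solutions and growth of order $p\ge3$, the theorem can be recovered on an open dense set when the data are $C^p$. When the data are only $C^{p-1,1}$, every scheme of order at most $p-2$ can fail at every nonstationary point. For $p\ge6$, even $C^\infty$ data do not allow a scheme of finite order to improve "nowhere dense" to "measure zero".

These are worst-case results, and each instance is chosen after the scheme. They do not cover surrogates that combine the followers at several values of $x$, such as those obtained by smoothing in the UL variable. The analogue of Corollary 4.8 for quartic growth remains open.
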